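# Learning Unknown Causal Interventions from Two Unlabeled Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled experiments apply different interventions to different units, and the record of which unit received which is often missing. Kumar, Shiragur and Uhler showed that in linear Gaussian models one such mixture identifies its components, and hence the same equivalence class of causal graphs as labeled data. They left more general models open.

We treat arbitrary mechanisms, given the observational distribution. One mixture is not enough: in general it cannot orient an edge between two targets beyond what a single joint intervention would. Two mixtures are enough, for any number of atomic soft interventions. For almost all mixing weights, and with the graph, targets and weights unknown, they determine the number of interventions. Under a local non-additivity condition they also determine every interventional distribution, up to an unavoidable dilution by observational data. When every node is a target, two mixtures identify the whole graph without faithfulness, and they can replace labels in linear causal representation learning. For discrete bounded-degree networks we give a polynomial-time algorithm with optimal sample complexity. Finally, for known generic weights we allow latent confounders and multi-target interventions. If at most $k$ interventions alter each conditional distribution, then $k+2$ mixtures recover all components, and $k+1$ do not.

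## 1 Introduction

In a pooled genetic screen, many perturbations are delivered to one population of cells [2]. Some fail, some hit an unintended gene, and the identity of the perturbation in a cell may not be read out. The result is a sample from a mixture of unknown interventions. Standard causal discovery methods instead require the samples to be sorted by intervention.

Kumar, Shiragur and Uhler [1] proved that this sorting is unnecessary in linear Gaussian models. There the data follow a Gaussian mixture with separated parameters, which can be learned in polynomial time when the number of components is fixed. Finite Gaussian mixtures are identifiable whether or not they come from a causal model. So their result does not say whether causal structure itself can replace the labels.

Without a parametric family, the general theory of demixing requires as many different mixtures as there are components [7]. We show that for atomic interventions, two mixtures and the observational distribution suffice. The mixtures could be two batches of a screen with different, unknown abundances of the perturbations. The batch index, one bit per sample, then replaces the intervention label.

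The reason is that the likelihood ratio of a mixture to the observational distribution splits into one martingale increment per node along the causal order. Changing the mixing weights only rescales each increment. The increments of two mixtures are therefore proportional, node by node, in the causal order. Our proofs show that this proportionality determines the components.

**Our contributions.** First, two mixtures identify any number of unknown atomic interventions nonparametrically (Theorem 4.1). Under the faithfulness assumption of [1], they identify the same equivalence class as labeled data (Corollary 4.1.1). Second, one mixture does not, so the conclusion of [1] depends on its parametric model (Theorem 4.2). Third, when every node is a target we recover the graph without faithfulness, and we determine the sample complexity for discrete bounded-degree networks (Theorem 4.3). Fourth, two mixtures still replace the labels when the causal variables are seen only through an unknown linear map (Theorem 4.4). Finally, for known weights we determine the number of mixtures needed in the presence of confounders and multi-target interventions (Theorem 4.5).

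## 2 Prior Work

**Mixtures of interventions.** The closest work is [1]. Kumar and Sinha [3] identify a mixture of do interventions on a known discrete network. Mixtures of DAGs have been studied through their conditional independences [4] and through additional interventions [5], without recovery of the component distributions. Faria et al. [6] give a variational method for latent intervention labels.

**Nonparametric demixing.** Katz-Samuels, Blanchard and Scott [7] recover jointly irreducible components when the weight matrix has full column rank. Our weight matrices have a constant number of rows and arbitrarily many columns. A single mixture can be identified when its components have conditionally independent blocks [9], whereas our graphs may be complete. The dilution ambiguity and its resolution by irreducibility are from [8].

**Causal discovery from several environments.** For labeled data, the equivalence classes are characterized in [11, 12], and unknown targets are handled in [10, 13]. Two auxiliary environments identify the graph in linear models with shifts [14], and in invertible nonlinear models with rescaled Gaussian noise [15]. Those results require certain ratios to differ between nodes, and our condition on the weights is analogous. Their environments are single causal models rather than mixtures.

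**Causal representation learning.** Linear representations are identifiable from labeled single-node interventions [17, 18], and multi-node interventions reduce the number of labeled environments [19]. Kivva et al. [20] dispense with labels when the latent distribution is a Gaussian mixture.

**Borrowed ideas.** Lemma 5.1 is the tangent-space decomposition of a Bayesian network from semiparametric statistics [21], which holds exactly for mixtures of atomic interventions. Theorem 4.5 combines sparse mechanism shifts [16] with the fact that $k+1$ generic measurements determine a fixed $k$-sparse vector [22].

## 3 Notation and Preliminaries

**Notation.** Each variable $X_j$, $j\in[n]$, takes values in a standard Borel space with a $\sigma$-finite measure. Densities refer to the product measure, and identities hold almost everywhere. We write $P(x_S)$ for a marginal density. A function is *free of $x_j$* if it equals a function of the other coordinates. By Fubini's theorem, a function that is free of several coordinates separately is free of them jointly.

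**Causal model.** The DAG $G$ is unknown, and for the analysis we number its nodes in a topological order. We write $\mathrm{pa}(j)$ for the parents, $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$, and $\mathrm{nd}(j)$ for the non-descendants other than $j$. A set is *ancestral* if it contains the parents of its members. The observational density is

$$P_0(x)=\prod_j p_j(x_j\mid x_{\mathrm{pa}(j)})>0 .$$

The symbol $\mathbb E$ always denotes expectation under $P_0$.

**Atomic interventions.** An intervention on node $i$ replaces $p_i$ by a different conditional density $q_i(x_i\mid x_{\mathrm{pa}(i)})$, giving a density $P_i$. It is *perfect* if $q_i$ depends only on $x_i$. Set

$$g_i=P_i/P_0-1=q_i/p_i-1 .$$

This is a nonzero integrable function of $x_{\mathrm{fa}(i)}$ with $\mathbb E[g_i\mid X_{\mathrm{pa}(i)}]=0$. In particular, it is not free of $x_i$.

**Increments.** For $j\notin S$, define

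$$D_{j|S}f=\mathbb E[f\mid X_{S\cup\{j\}}]-\mathbb E[f\mid X_S].$$

Since $\mathbb E[P/P_0\mid X_S]=P(x_S)/P_0(x_S)$, we have $D_{j|S}g_i=0$ exactly when intervention $i$ preserves the conditional law of $X_j$ given $X_S$.

**Equivalence and faithfulness.** For a collection $\mathcal J$ of target sets, the *$\mathcal J$-MEC* of $G$ consists of the DAGs that have the skeleton and v-structures of $G$ and agree with it on every edge with exactly one endpoint in some $J\in\mathcal J$ [11, 12]. Let $G^J$ be $G$ with an extra source $\zeta$ whose children are the nodes of $J$. We call a model with atomic targets $I$ *faithful* if:

- $P_0$ is faithful to $G$;
- for each $i\in I$, $D_{j|S}g_i=0$ holds exactly when $S$ d-separates $j$ from $\zeta$ in $G^{\{i\}}$.

This is implied by the $\mathcal I$-faithfulness assumption of [10], which is the one used in [1].

## 4 Problem Formulation and Main Results

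We state the main theorem in §4.1 and its consequences for causal discovery in §4.2. Latent variables are treated in §4.3, and general interventions in §4.4. Theorem 4.1 is proved in §5 and the other results in Appendix A.

### 4.1 Learning the Interventions

**Definition 4.1 (Mixtures and explanations).** Let $I\subseteq[n]$ be a set of targets, each with one intervention. The data are $P_0$ and the mixtures

$$M^e=\Big(1-\sum_{i\in I}w_i^e\Big)P_0+\sum_{i\in I}w_i^eP_i,\qquad e=1,\dots,m,$$

where $w_i^e>0$ and $\sum_i w_i^e\le1$. Writing $w_i=(w_i^e)_e$ and $F=(M^e/P_0)_e$, this reads

$$F=\mathbf 1+\sum_{i\in I}w_i\,g_i. \tag{1}$$

An *explanation* is any model of this form, with its own DAG $G'$, targets $I'$, interventions and weights, that produces the same data. It is *minimal* if $|I'|$ is as small as possible.

All assumptions below concern only the true model, unless stated otherwise. "Almost all weights" refers to Lebesgue measure. Our exceptional sets are invariant under rescaling the weights of a mixture, so the statements also hold on the face $\sum_iw_i^e=1$.

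**Assumption 4.1 (Interaction).** For every target $c$ and every $j\in\mathrm{pa}(c)$, the function $g_c$ is not the sum of a function free of $x_j$ and a function free of $x_c$.

This assumption involves one intervention at a time. It does not restrict cancellations between paths.

**Proposition 4.1.** *Assumption 4.1 holds at a target $c$ in each of the following cases.*

1. *The intervention is perfect, $q_c>0$, and $p_c$ depends on every parent.*
2. *$p_c=\mathcal N(f,\sigma^2)$ and $q_c=\mathcal N(\tilde f,\tilde\sigma^2)$, where $f,\tilde f$ are $C^1$ functions of real-valued parents, every parent enters $f$ or $\tilde f$, and either $\sigma\ne\tilde\sigma$ or $f\ne\tilde f$ on a dense set.*
3. *The state spaces are finite, of size at least two, and $q_c$ lies outside a null set.*

Case 2 includes every linear Gaussian intervention with positive variance.

**Theorem 4.1 (Two mixtures suffice).** *Fix $G$, $I$ and the mechanisms, and let $m=2$. For almost all weights, the following hold.*

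*(a) Every explanation has $|I'|\ge|I|$. In a minimal one, $\operatorname{span}\{g'_j\}=\operatorname{span}\{g_i\}$.*

*(b) Under Assumption 4.1, every minimal explanation admits a bijection $\tau:I\to I'$ and numbers $t_i>0$ such that*

$$P'_{\tau(i)}=(1-t_i)P_0+t_iP_i,\qquad w'_{\tau(i)}=w_i/t_i .$$

**Remark.** We call the ambiguity in $t_i$ *dilution*. No number of mixtures with unknown weights removes it, because (1) involves only the products $w_ig_i$. It disappears if both models satisfy $\operatorname{ess\,inf}q_i/p_i=0$, which forces $t_i=1$. Discrete do interventions satisfy this, as do Gaussian interventions that do not increase the noise variance. Section 6 shows that Assumption 4.1 cannot be dropped from (b), however many mixtures are available.

### 4.2 Causal Discovery with One and Two Mixtures

**Corollary 4.1.1 (The labeled class).** *In a faithful model satisfying Assumption 4.1, for almost all weights, $P_0$ and two mixtures determine $I$ and the $\{\{i\}:i\in I\}$-MEC of $G$.*

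This is the class identified by fully labeled data. One mixture gives the coarser class of a single joint intervention on $I$.

**Theorem 4.2 (One mixture does not suffice).** *Consider a faithful model with $m=1$. For almost all weights, the following hold.*

*(a) The set $I$ and the $\{I\}$-MEC of $G$ can be computed from $(P_0,M^1)$.*

*(b) For any $G'$ in that class and $j\in I$, put*

$$q'_j=P_0(x_j\mid x_{\mathrm{pa}'(j)})\,\big(1+D_{j|\mathrm{pa}'(j)}F/w_j\big).$$

*If these functions are nonnegative, they form an explanation with graph $G'$, the same targets and the same weights. They are nonnegative whenever $|g_i|\le\frac12\min_jw_j$ for all $i$.*

Thus, when $I=[n]$, one mixture may orient no edge beyond the observational class. Two mixtures then give the entire graph, under an explicit condition on the weights and without faithfulness.

For the quantitative statement, let $\Delta_jf$ denote the difference of $f$ at two values of $x_j$. Let $\mathcal C(d,\alpha,\gamma,\omega)$ be the class of finite-state models with $I=[n]$ and $m=2$ such that:

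- $G$ has maximum degree at most $d$, and all $p_j\ge\alpha$;
- $\max|g_j|\ge\gamma$ for every $j$, and $\max|\Delta_j\Delta_cg_c|\ge\gamma$ for every edge $j\to c$;
- the $2\times2$ matrix $(w_j\ w_c)$ has least singular value at least $\omega\in(0,1]$ for every edge $j\to c$.

**Theorem 4.3 (Recovering the graph).** *Let $I=[n]$ and $m=2$.*

*(a) Suppose Assumption 4.1 holds and adjacent nodes have non-proportional weight vectors. Then every explanation has $G'\supseteq G$ and $w'_jg'_j=w_jg_j$ for all $j$.*

*(b) On $\mathcal C(d,\alpha,\gamma,\omega)$, Algorithm 1 returns $G$ with probability at least $1-\delta$ from $N=O(\omega^{-2}\log(n/\delta))$ samples of each of $P_0,M^1,M^2$, in time $N\,n^{O(d^2)}$. Constant factors depend only on $d,\alpha,\gamma$.*

*(c) For even $n$ and $\omega\le1/(2n)$, every method that recovers $G$ with probability $2/3$ on $\mathcal C(1,\frac14,\frac14,\omega)$ needs $N=\Omega(\omega^{-2}\log n)$.*

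**Remark.** The design $w_i=\frac1n(1,\frac in)$ has $\omega\ge1/(2n^2)$ for every graph, so polynomially many samples suffice without knowledge of the skeleton. If $G$ has no isolated node, then $\omega\le\min_j|w_j|\le2/n$. At the best scale $\omega\asymp1/n$, the sample complexity is therefore $\Theta(n^2\log n)$.

### 4.3 Latent Causal Variables

Now let the causal model describe a latent vector $Z\in\mathbb R^n$ with Lebesgue densities. We observe $X=BZ$ for an unknown injective matrix $B$. An explanation also specifies an injective $B'$ with $X=B'Z'$. The interaction assumption must now cover all directions.

**Assumption 4.2 (Directional interaction).** Each $p_i$ and $q_i$ is continuous as a function on $\mathbb R^n$. Whenever $v\in\mathbb R^n$ is such that $g_i(z+sv)-g_i(z)$ is free of $z_i$ for all $s\in\mathbb R$, both $p_i$ and $q_i$ are invariant under translation along $v$.

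This holds for all the linear and nonlinear mechanisms in case 2 of Proposition 4.1 (see §A.5).

**Theorem 4.4 (Representations without labels).** *Let $I=[n]$ and $m=2$. Suppose Assumption 4.2 holds and the vectors $w_i$ are pairwise non-proportional.*

*(a) Every explanation has the true interventional laws of $X$, up to permutation and dilution. A pair $(B',G')$ explains $(P_0,M^1,M^2)$ if and only if it explains the labeled laws $P_0,\dots,P_n$ by atomic interventions on distinct nodes.*

*(b) If the interventions are perfect in both the true model and the explanation, then $Z'$ equals $Z$ up to permutation and scaling. The two models then have the same observational mechanisms, and hence the same minimal graph.*

By (a), identifiability results for labeled single-node soft interventions under linear mixing transfer to two unlabeled mixtures, whenever Assumption 4.2 holds.

### 4.4 Confounders and Multi-Target Interventions

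The weights are often known by design even when individual labels are not. In that case the interventions need not be atomic and the model need not be causally sufficient.

**Definition 4.2 (Overlap).** A family of densities $P=(P_0,\dots,P_K)^\top$, not necessarily positive, has *overlap at most $k$* if, for some ordering of the variables, there are conditional densities $p_j$ and index sets $A_j$ with $|A_j|\le k$ such that

$$P_a(x_{\le j})=P_a(x_{<j})\,p_j(x_j\mid x_{<j})\qquad\text{for all }j\text{ and all }a\notin A_j .$$

In a Bayesian network this holds when each node is targeted by at most $k$ interventions, whatever the sizes of the target sets.

With latent confounders $U$, it holds when each c-component (connected component of the confounding graph) is met by at most $k$ interventions. Indeed, the density of $X_{\le j}$ is the product over c-components $C$ of the factors $\int\prod_{i\in C,\,i\le j}p(x_i\mid x_{\mathrm{pa}(i)},u)\,dP(u)$ [24]. Only the factor of the c-component containing $j$ changes from $j-1$ to $j$.

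**Theorem 4.5 (Known weights).** *Fix any family $P$ of $K+1$ densities.*

*(a) For almost every row-stochastic $\Pi\in\mathbb R^{(k+2)\times(K+1)}$, every family $P'$ of overlap at most $k$ with $\Pi P'=\Pi P$ equals $P$. If $P_0>0$, this remains true when the first row is fixed to $(1,0,\dots,0)$.*

*(b) Let $K>k$, $P_0>0$ and $P_K\ne P_0$. For almost every row-stochastic $\Pi$ with $k+1$ rows there is $\varepsilon>0$, depending only on $\Pi$, such that the conclusion of (a) fails whenever all $|P_a/P_0-1|\le\varepsilon$.*

So $k+2$ mixtures recover a family of overlap $k$ exactly, for any $K$ and $n$, without knowledge of the order or the targets. No faithfulness, interaction assumption or observational sample is needed. The overlap hypothesis can also be checked from the mixture distributions: by (a), if any solution of overlap at most $k$ exists, it is the true family.

## 5 Proof of Theorem 4.1

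The first lemma isolates one intervention in a mixture. The second rules out cancellation between interventions.

**Lemma 5.1 (Decoupling).** *Let $P_0$ factorize according to $G$. Let $h_i$ be an integrable function of $x_{\mathrm{fa}(i)}$ with $\mathbb E[h_i\mid X_{\mathrm{pa}(i)}]=0$.*

1. *If $T$ is ancestral, then $\mathbb E[h_i\mid X_T]=\mathbf 1\{i\in T\}\,h_i$.*
2. *If $\mathrm{pa}(j)\subseteq S\subseteq\mathrm{nd}(j)$, then $D_{j|S}h_i=\mathbf 1\{i=j\}\,h_i$.*

*Proof.* The local Markov property gives $\mathbb E[h_i\mid X_{\mathrm{nd}(i)}]=0$. An ancestral set contains $\mathrm{fa}(i)$ if it contains $i$, and lies in $\mathrm{nd}(i)$ otherwise. This proves part 1.

For part 2, compare the two conditional expectations defining $D_{j|S}h_i$. If $i=j$, they are $h_j$ and $0$. If $i$ is a proper descendant of $j$, then $S\cup\{j\}\subseteq\mathrm{nd}(i)$ and both vanish. Otherwise $\mathrm{fa}(i)\subseteq\mathrm{nd}(j)$, and they agree because $X_j$ is independent of $X_{\mathrm{nd}(j)}$ given $X_S$. ∎

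In particular, the $g_i$ are linearly independent. With the convention $w_jg_j=0$ for $j\notin I$,

$$D_{j|S}F=w_j\,g_j\qquad\text{whenever }\mathrm{pa}(j)\subseteq S\subseteq\mathrm{nd}(j). \tag{2}$$

The same statements hold in every explanation.

**Lemma 5.2 (No cancellation).** *Under Assumption 4.1, if $\sum_{i\in I}\lambda_ig_i$ is free of $x_j$, then $\lambda_i=0$ for every $i$ with $j\in\mathrm{fa}(i)$.*

*Proof.* Discard the terms with $j\notin\mathrm{fa}(i)$, which are free of $x_j$. Suppose a nonzero coefficient remains, and let $c$ be the largest index carrying one. If $c=j$, it is the only remaining term, so $g_j$ is free of $x_j$, which is impossible. Otherwise $j\in\mathrm{pa}(c)$. All earlier terms are free of $x_c$, so $g_c$ is a function free of $x_j$ plus a function free of $x_c$. This contradicts Assumption 4.1. ∎

**Proof of (a).** If finitely many vectors span a space of dimension $r$, then almost every pair of linear combinations spans a space of dimension $\min(r,2)$. This is because a suitable minor is a nonzero polynomial in the coefficients. There are finitely many pairs $(j,S)$, so for almost all weights,

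$$\dim\operatorname{span}\{D_{j|S}F^1,D_{j|S}F^2\}=\min\big(2,\ \dim\operatorname{span}\{D_{j|S}g_i:i\in I\}\big) \tag{3}$$

holds for all of them.

Take any explanation, fix a topological order of $G'$, and let $S_j$ be the set of predecessors of $j$ in it. By (2), both $D_{j|S_j}F^e$ are multiples of $g'_j$, where we set $g'_j=0$ for $j\notin I'$. The left side of (3) is then at most one, so the two spans in (3) coincide. Hence every $D_{j|S_j}g_i$ is a multiple of $g'_j$.

Since $\mathbb Eg_i=0$, telescoping gives

$$g_i=\sum_jD_{j|S_j}g_i\in\operatorname{span}\{g'_j:j\in I'\}.$$

Both families are linearly independent. So $|I'|\ge|I|$, with equality exactly when the spans agree. The true model attains equality. ∎

**Proof of (b).** We prove the following by induction on $|J|$. If $J\subseteq I$ and $J'\subseteq I'$ satisfy

$$L:=\operatorname{span}\{g_i:i\in J\}=\operatorname{span}\{g'_j:j\in J'\},$$

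then these two families agree up to order and scale. The empty case is trivial.

Let $j$ be the last element of $J'$ in the order of $G'$, and put $S=S_j$. Let $L_0$ be the subspace of functions in $L$ that are free of $x_j$. It is spanned by the $g'_l$ with $l\in J'\setminus\{j\}$. So it has codimension one in $L$ and consists of functions of $x_S$. By Lemma 5.2, $L_0$ is also spanned by a subset of the $g_i$, which must omit exactly one index $a\in J$.

Write $g_a=\kappa g'_j+\varphi$ with $\kappa\neq0$ and $\varphi\in L_0$. Conditioning on $X_S$ gives

$$\varphi=\mathbb E[g_a\mid X_S].$$

Suppose $\varphi\ne0$. Expand it in the $g_i$ with $i\in J\setminus\{a\}$, and let $b$ be the largest index with a nonzero coefficient. Then $\varphi$ is a function of $x_{S\cap[b]}$ and is not free of $x_b$.

*Case $b<a$.* The bounded function $\operatorname{sign}\varphi$ is a function of $X_S$ and also of $X_{[a-1]}$. Hence $\mathbb E|\varphi|=\mathbb E[g_a\operatorname{sign}\varphi]=0$, a contradiction.

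*Case $b>a$.* The function $g_b\in L_0$ depends only on $x_S$, and by Assumption 4.1 it depends on every parent of $b$. So $\mathrm{fa}(b)\subseteq S$, and $X_b$ is independent of $X_{[b-1]}$ given $X_{S\cap[b-1]}$. As $g_a$ is a function of $x_{[b-1]}$,

$$\varphi=\mathbb E[g_a\mid X_{S\cap[b]}]=\mathbb E[g_a\mid X_{S\cap[b-1]}].$$

This is free of $x_b$, again a contradiction.

Thus $g_a=\kappa g'_j$, and the induction hypothesis applies to $L_0$.

By (a), we may take $J=I$ and $J'=I'$. We obtain $g'_{\tau(i)}=t_ig_i$ for a bijection $\tau$. Comparing coefficients in (1) gives $t_iw'_{\tau(i)}=w_i$, and so $t_i>0$. ∎

## 6 Algorithm and Examples

**Method.** Algorithm 1 removes sinks one at a time by testing (2). For vector-valued functions, $\|\cdot\|_\infty$ is the maximum Euclidean norm.

> **Algorithm 1.** *Input:* samples from $P_0,M^1,M^2$, a degree bound $d\ge1$, and a threshold $\theta$.
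>
> 1. For all $j$ and $S\not\ni j$ with $|S|\le d^2+d$, estimate $D_{j|S}F$ from empirical marginals. Call the estimate $\hat D_{j|S}$. Set $T=[n]$.
> 2. Call a pair $(j,Q)$ with $j\in T$, $Q\subseteq T\setminus\{j\}$ and $|Q|\le d$ *accepted* if both tests pass:
>    - the two-row matrix of values of $\hat D_{j|Q}$ has second singular value at most $\theta$;
>    - $\|\hat D_{j|S}-\hat D_{j|Q}\|_\infty\le\theta$ whenever $Q\subseteq S\subseteq T\setminus\{j\}$ and $|S|\le d^2+d$.
> 3. Choose an accepted pair with $|Q|$ smallest. Output $\mathrm{pa}(j)=Q$ and the estimate $\hat D_{j|Q}$ of $w_jg_j$. Remove $j$ from $T$, and return to step 2 unless $T$ is empty.

**A two-variable example.** Let $X_1\to X_2$ take values $\pm1$. The table lists probabilities multiplied by 128.

| | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| $P_0$ | 48 | 16 | 16 | 48 |
| $P_1$ | 60 | 20 | 12 | 36 |
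| $P_2$ | 56 | 8 | 16 | 48 |
| $M^1=\frac12P_1+\frac12P_2$ | 58 | 14 | 14 | 42 |
| $M^2=\frac34P_1+\frac14P_2$ | 59 | 17 | 13 | 39 |

The model is faithful and satisfies Assumption 4.1. Both $P_0$ and $M^1$ are symmetric under exchanging the variables, so the mirror model $X_2\to X_1$ explains them equally well.

The second mixture breaks the tie. Evaluate $128\,P_0\,D_{j|S}F^e$ at $x_j=+1$, for the two values of the other variable. For $X_2$ given $X_1$, the mixtures give $(4,0)$ and $(2,0)$, which are proportional. For $X_1$ given $X_2$, they give $(4,0)$ and $(5,3)$, which are not.

**The need for interaction.** Keep $P_0$ and $g_1=x_1/4$, but take the additive function $g_2=(x_2-x_1/2)/4$. For the weights $w_1,w_2$ of any one mixture,

$$w_1g_1+w_2g_2=\Big(\frac{w_1}2+\frac{3w_2}4\Big)\frac{x_2}4+\Big(w_1-\frac{w_2}2\Big)\frac{x_1-x_2/2}4 .$$

So the mirror model, which has different components, explains any number of mixtures whose weights satisfy $w_2<2w_1$ and $6w_1+w_2<4$.

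## 7 Conclusion

Causal structure can replace intervention labels without a parametric model. Given the observational distribution, one mixture of atomic interventions identifies the class of a single joint intervention. Two mixtures identify the individual interventions and the labeled class. With known weights, the number of mixtures needed depends only on how many interventions alter the same conditional distribution.

## 8 Limitations and Future Work

The finite-sample bounds cover finite state spaces, bounded degree and interventions on all nodes. The other theorems concern identifiability, and we report no experiments. All results assume that an intervention has the same effect in every mixture. For strong interventions, the nonnegativity condition in Theorem 4.2(b) can fail, and one mixture may then exclude more graphs. Confounders and multi-target interventions with unknown weights remain open, as do nonlinear observation maps.

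## Appendix A: Missing Proofs

### A.1 Proofs of Corollary 4.1.1 and Theorem 4.2

Both proofs use the following standard orientation argument (compare [10, 12]).

**Lemma A.1.** *Let $P_0$ be faithful to $G$. Suppose that $D_{j|S}f=0$ holds exactly when $S$ d-separates $j$ from $\zeta$ in $G^J$. Then $J$ and the $\{J\}$-MEC of $G$ can be computed from $P_0$ and $f$.*

*Proof.* The conditional independences of $P_0$ determine the skeleton and v-structures [25]. A node of $J$ is adjacent to $\zeta$, while any other node is separated from $\zeta$ by its parents. Hence $J=\{j:D_{j|S}f\ne0\text{ for all }S\}$.

Let $i\in J$ be adjacent to $j\notin J$, and choose any $S$ with $D_{j|S}f=0$. If $i\to j$, blocking the path $\zeta\to i\to j$ requires $i\in S$. If $j\to i$, blocking $\zeta\to i\leftarrow j$ requires $i\notin S$. This orients the edge. ∎

**Proof of Corollary 4.1.1.** By Theorem 4.1, any minimal explanation provides a nonzero multiple of each $g_i$. Apply Lemma A.1 to each of these, with $J=\{i\}$. ∎

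**Proof of Theorem 4.2(a).** For almost all weights and all $(j,S)$, the sum $D_{j|S}F=\sum_iw_iD_{j|S}g_i$ vanishes only if every term does. By faithfulness, every term vanishes exactly when $S$ separates $j$ from $\zeta$ in every $G^{\{i\}}$, that is, in $G^I$. Apply Lemma A.1 with $f=F$. ∎

**Proof of Theorem 4.2(b).** Call a DAG that is Markov equivalent to $G$ *good* if $F-1=\sum_{j\in I}h_j$ for functions $h_j$ satisfying the hypothesis of Lemma 5.1 in that DAG. By (1), $G$ is good.

An edge $i\to j$ is *covered* if $\mathrm{pa}(j)=\mathrm{pa}(i)\cup\{i\}$. Chickering [23] proved that any DAG $G'$ Markov equivalent to $G$ is reached from $G$ by successive reversals of covered edges, using only edges on which $G$ and $G'$ differ. Each reversal preserves Markov equivalence. For $G'$ in the $\{I\}$-MEC, each reversed edge has both endpoints in $I$ or neither.

If neither is in $I$, the decomposition is unaffected. If both are, let $Q=\mathrm{pa}(i)$ and $h=h_i+h_j$, and put

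$$h'_j=\mathbb E[h\mid X_{Q\cup\{j\}}],\qquad h'_i=h-h'_j .$$

Then $\mathbb E[h'_j\mid X_Q]=0$ and $\mathbb E[h'_i\mid X_{Q\cup\{j\}}]=0$, so the new DAG is good.

Thus $G'$ is good, and Lemma 5.1 identifies its terms as $D_{j|\mathrm{pa}'(j)}F$. These are nonzero for $j\in I$ by the proof of (a). So the $q'_j$ integrate to one, differ from the observational mechanisms, and reproduce (1). Finally,

$$|D_{j|S}F|\le2\|F-1\|_\infty\le2\max_i\|g_i\|_\infty,$$

which gives the sufficient condition for nonnegativity. ∎

### A.2 Proof of Theorem 4.3

**Part (a).** We remove nodes in reverse topological order of $G'$, and show that the remaining set $T$ stays ancestral in both graphs. Let $j$ be the last node of $T$ in that order. Choose $u\in\mathbb R^2\setminus\{0\}$ orthogonal to $w'_j$, or any nonzero $u$ if $j\notin I'$.

Lemma 5.1 for the explanation shows that $u\cdot\mathbb E[F\mid X_T]$ is free of $x_j$. In the true model this function is a constant plus $\sum_{i\in T}(u\cdot w_i)g_i$. By Lemma 5.2, $u$ is orthogonal to $w_j$ and to $w_c$ for every $G$-child $c\in T$ of $j$. Adjacent weight vectors are non-proportional, so there is no such child.

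Hence $T\setminus\{j\}$ is ancestral in $G$. Applying (2) in both models with $S=T\setminus\{j\}$ gives $w'_jg'_j=w_jg_j$. Since $g_j$ depends on every parent of $j$, we get $\mathrm{pa}(j)\subseteq\mathrm{pa}'(j)$. ∎

**Part (b).** Constants depend only on $d,\alpha,\gamma$. Take $\theta=c_0\omega$ for a small constant $c_0$, and let $\eta=\theta\alpha^{(d+1)/2}/2$.

*Estimation.* Each variable has at most $1/\alpha$ values. The chain rule gives $P_0(x_S)\ge\alpha^{|S|}$, and we also have $|g_i|\le1/\alpha$. Apply Hoeffding's inequality and a union bound over all marginals on at most $d^2+d+1$ variables. With $N=O(\eta^{-2}\log(n/\delta))$ samples, with probability $1-\delta$, every estimate satisfies $\|\hat D_{j|S}-D_{j|S}F\|_\infty\le\eta$. Assume this event, and assume inductively that $T$ is ancestral.

*Sinks are accepted.* Let $j$ have no child in $T$, and take $Q=\mathrm{pa}(j)$. By (2), $D_{j|S}F=w_jg_j$ for every tested $S$. The matrix of values of $D_{j|Q}F$ has rank one and at most $\alpha^{-(d+1)}$ columns. Both tests pass by the choice of $\eta$.

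*Only sinks are accepted.* Let $(j,Q)$ be accepted. The first test gives a unit vector $u$ with $\|u\cdot\hat D_{j|Q}\|_\infty\le\theta$. The Markov blanket of $j$ in the subgraph on $T$ has at most $d^2$ nodes. Let $S$ be its union with $Q$. By the second test, $\|u\cdot D_{j|S}F\|_\infty\le3\theta$.

Let $H$ consist of $j$ and its children in $T$, and write $\lambda_i=u\cdot w_i$. The conditional expectation $\mathbb E[g_i\mid X_{S\cup\{j\}}]$ equals $g_i$ for $i\in H$ and is zero for $i\notin T$. For $i\in T\setminus H$ it is free of $x_j$, because $X_j$ is independent of $X_{T\setminus\{j\}}$ given $X_S$. Therefore

$$\Big|\sum_{i\in H}\lambda_i\,\Delta_jg_i\Big|\le6\theta .$$

For a child $c\in H$, apply $\Delta_c$, which removes the terms with $i<c$. Evaluating where $|\Delta_j\Delta_cg_c|\ge\gamma$ gives

$$\gamma|\lambda_c|\le12\theta+\frac4\alpha\sum_{i\in H,\ i>c}|\lambda_i| .$$

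The same inequality holds for $c=j$. Indeed, $g_j$ has conditional mean zero and $\max|g_j|\ge\gamma$, so $|\Delta_jg_j|\ge\gamma$ somewhere.

Since $|H|\le d+1$, backward induction gives $\sum_{i\in H}|\lambda_i|\le C_0\theta$ for a constant $C_0$. A child $c\in T$ would then give $\omega\le|\lambda_j|+|\lambda_c|\le C_0\theta$. This is impossible for $c_0<1/C_0$.

*The parents are correct.* Suppose $(j,Q)$ is accepted and $l\in\mathrm{pa}(j)\setminus Q$. The function $\hat D_{j|Q}$ is free of $x_l$. The second test with $S=Q\cup\mathrm{pa}(j)$, together with (2), gives $|w_j|\,|\Delta_lg_j|\le4\theta$. But $|w_j|\ge\omega$, and $|\Delta_lg_j|\ge\gamma/2$ somewhere. This is impossible for $c_0<\gamma/8$.

So $Q\supseteq\mathrm{pa}(j)$, and minimality of $|Q|$ gives equality. Removing the sink $j$ keeps $T$ ancestral. The algorithm examines $n^{O(d^2)}$ tables of bounded size, which gives the running time. ∎

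**Part (c).** Take $n/2$ independent copies of the tabulated model of §6. In each pair, give the cause the weight vector $(2\omega,\omega)$ and the effect $(\omega,2\omega)$. Each mixture has total intervention weight $3n\omega/2<1$. Let model $l$ replace the $l$-th pair by its mirror image. These $n/2$ models lie in $\mathcal C(1,\frac14,\frac14,\omega)$, have distinct graphs, and share $P_0$.

All $|g_i|\le\frac12$. So $F^e\ge\frac12$, and each pair contributes at most $3\omega/2$ in absolute value to $F^e$. Two models differ in two pairs, so their ratios satisfy $|F^e-\tilde F^e|\le6\omega$. Hence

$$\mathrm{KL}(M^e\,\|\,\tilde M^e)\le\mathbb E\big[(F^e-\tilde F^e)^2/\tilde F^e\big]\le72\omega^2 .$$

By Fano's inequality, the worst-case error probability is at least $1-(144N\omega^2+\log2)/\log(n/2)$. ∎

### A.3 Proof of Theorem 4.4

The observational support of $X$ is the column space of both $B$ and $B'$. So $Z'$ is an invertible linear function of $Z$. Likelihood ratios do not depend on the coordinates, and we regard all of them as functions of $z$. Number the coordinates of $Z'$ in a topological order of $G'$.

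**Part (a).** We show by induction on $n$ that the terms $w_ig_i$ and $w'_jg'_j$ agree up to permutation. There is nothing to prove for $n=0$.

Let $v\ne0$ span the kernel of the linear map $Z\mapsto Z'_{<n}$. Choose $u\ne0$ orthogonal to $w'_n$, or arbitrary if $n\notin I'$, and put $\lambda_i=u\cdot w_i$. At most one $\lambda_i$ is zero. In the explanation, $u\cdot F$ is a function of $Z'_{<n}$. By continuity,

$$\sum_i\lambda_i\big(g_i(z+sv)-g_i(z)\big)=0\qquad\text{for all }z,s. \tag{4}$$

Let $J$ be the set of $i$ for which $g_i$ is not invariant along $v$. Suppose some $i\in J$ has $\lambda_i\ne0$, and take the largest one. All other nonzero terms of (4) have smaller index and are free of $z_i$. So $g_i(z+sv)-g_i(z)$ is free of $z_i$ for all $s$. Assumption 4.2 then makes $g_i$ invariant along $v$, a contradiction. Hence $|J|\le1$.

Let $a$ be the first index with $v_a\ne0$, and scale $v$ so that $v_a=1$. Translation along $v$ acts on $g_a$ as translation of $z_a$ alone. Since $g_a$ is not free of $z_a$, we have $J=\{a\}$. For $i\ne a$ the difference in (4) is zero, so Assumption 4.2 shows that $p_i$ and $q_i$ are invariant along $v$.

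Put $Y=Z-Z_av$. Its $a$-th coordinate is zero, and $Y_{<a}=Z_{<a}$. The observational density of $((Y_i)_{i\ne a},Z_a)$ is

$$\prod_{i\ne a}p_i(y)\ \cdot\ p_a(z_a\mid y_{<a}).$$

Intervention $i$ replaces $p_i$ by $q_i$ in this product. Thus $g_i$ is a function of $Y$ for $i\ne a$, and $\mathbb E[g_a\mid Y]=0$.

The vectors $Y$ and $Z'_{<n}$ are linear functions of $Z$ with the same kernel, so they generate the same $\sigma$-field. Hence

$$w_ag_a=F-\mathbb E[F\mid Y]=F-\mathbb E[F\mid Z'_{<n}]=w'_ng'_n .$$

The vector $(Y_i)_{i\ne a}$ follows a model on $n-1$ nodes, whose mechanisms are the restrictions of $p_i,q_i$ to $\{z_a=0\}$. By invariance along $v$, the restricted $p_i$ and $q_i$ are still distinct. They also inherit Assumption 4.2. Indeed, for $\bar v$ with $\bar v_a=0$ and $y=z-z_av$,

$$g_i(z+s\bar v)-g_i(z)=g_i(y+s\bar v)-g_i(y),$$

and changing $z_i$ changes only $y_i$. The first $n-1$ nodes of the explanation explain the laws of $Y$. The induction hypothesis therefore matches the remaining terms.

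We conclude that $g'_{\tau(i)}=t_ig_i$ for a permutation $\tau$ and numbers $t_i>0$. The function $p'_{\tau(i)}(1+g_i)$ is nonnegative, depends only on the $G'$-family of $\tau(i)$, and integrates to one in $z'_{\tau(i)}$. It is an atomic intervention for $(B',G')$ that produces exactly $P_i$. So $(B',G')$ explains the labeled laws. The converse follows by mixing them. ∎

**Part (b).** A density on $\mathbb R$ is not translation invariant. So, for perfect interventions, invariance of $q_i(z_i)$ along $v$ forces $v_i=0$ for $i\ne a$. At each step of the induction, $v$ is therefore a coordinate vector, and the remaining mechanisms are free of that coordinate.

After relabeling $Z$, both models have the order $1,\dots,n$, we have $g'_j=t_jg_j$, and $Z'_j$ is a nonzero multiple of $Z_j+\beta\cdot Z_{<j}$ for some vector $\beta$ depending on $j$. The $j$-th intervention of the explanation is perfect. So for some density $\tilde q$ on $\mathbb R$,

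$$\tilde q(z_j+\beta\cdot z_{<j})=(1-t_j)\,p_j(z_j\mid z_{<j})+t_j\,q_j(z_j).$$

If $t_j\le1$, the left side is at least $t_jq_j(z_j)$. If $t_j>1$, it is at most $t_jq_j(z_j)$. If $\beta\ne0$, then in either case arbitrarily distant translates of one density dominate a fixed positive multiple of another. Integrating over a fixed bounded interval shows that this is impossible.

So $\beta=0$ for every $j$. In both models, the $j$-th mechanism is then the conditional law of $Z_j$ given $Z_{<j}$. ∎

### A.4 Proof of Theorem 4.5

**Part (a).** Write $P(x_S)\in\mathbb R^{K+1}$ for the vector of marginal densities, and $e_a$ for the coordinate vectors. For a point $x$, a pair $(j,S)$ and an index set $A$ with $|A|\le k$, let

$$V=\operatorname{span}\big(\{P(x_{S\cup\{j\}}),\ P(x_S)\}\cup\{e_a:a\in A\}\big).$$

This space has dimension at most $k+2$ and does not depend on $\Pi$. So almost every $\Pi$ is injective on $V$. Normalizing the rows does not affect injectivity.

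If the first row is fixed to $e_0^\top$ and $P_0>0$, then $V\cap e_0^\perp$ has dimension at most $k+1$. The other $k+1$ rows are almost surely injective on it, so the same conclusion holds.

There are finitely many triples $(j,S,A)$. By Fubini's theorem, almost every $\Pi$ is injective on all these spaces for almost every $x$. Fix such a $\Pi$.

Let $P'$ have overlap at most $k$, with sets $A'_j$ and kernels $p'_j$, and suppose $\Pi P'=\Pi P$. Number the variables in the order belonging to $P'$. We show by induction on $j$ that $P'(x_{\le j})=P(x_{\le j})$. For $j=0$, both are the all-ones vector. For $j\ge1$, Definition 4.2 and the induction hypothesis give

$$P'(x_{\le j})\in p'_j(x_j\mid x_{<j})\,P(x_{<j})+\operatorname{span}\{e_a:a\in A'_j\}.$$

So $P'(x_{\le j})-P(x_{\le j})$ lies in the space $V$ with $S=[j-1]$ and $A=A'_j$. Marginalizing $\Pi P'=\Pi P$ shows that it also lies in $\ker\Pi$. It is therefore zero. ∎

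**Part (b).** Form a square row-stochastic matrix $\tilde\Pi$ by adding columns $k+1,\dots,K$ of $\Pi$ to column $0$ and then deleting them. It is invertible for almost every $\Pi$. Define

$$(P'_0,\dots,P'_k)^\top=\tilde\Pi^{-1}\Pi P,\qquad P'_a=P'_0\quad\text{for }a>k .$$

The rows of $\tilde\Pi^{-1}\Pi$ sum to one. So each $P'_a$ integrates to one, and is positive when $\varepsilon$ is small enough. The family $P'$ has overlap at most $k$, with all $A_j=[k]$, and satisfies $\Pi P'=\Pi P$. It differs from $P$ because $P'_K=P'_0$. ∎

### A.5 Proof of Proposition 4.1

**Case 1.** Suppose Assumption 4.1 fails for the parent $j$. Then, for almost every pair of parent configurations $y,y'$ that differ only in $x_j$, the function

$$q_c(x_c)\Big(\frac1{p_c(x_c\mid y)}-\frac1{p_c(x_c\mid y')}\Big)$$

is constant in $x_c$. A nonzero constant would put one probability density strictly below the other everywhere. So the constant is zero and $p_c$ is free of $x_j$, a contradiction.

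**Case 2.** We verify Assumption 4.2. Taking $v$ to be the coordinate vector of a parent then gives Assumption 4.1.

Let $r=q_c/p_c$, and suppose $r(z+sv)-r(z)$ is free of $z_c$ for all $s$. Differentiating at $s=0$ shows that $r\,\partial_v\log r$ is free of $z_c$. Put $b=v_c-\partial_vf$ and $\tilde b=v_c-\partial_v\tilde f$. Then

$$\partial_v\log r=\frac{b\,(z_c-f)}{\sigma^2}-\frac{\tilde b\,(z_c-\tilde f)}{\tilde\sigma^2},$$

which is affine in $z_c$.

Let $O$ be the dense open set of parent values where $(f,\sigma)\ne(\tilde f,\tilde\sigma)$. On $O$, $\log r$ is a nonconstant polynomial in $z_c$. So the product of $r$ with an affine function is constant in $z_c$ only if the affine function vanishes. Hence $b/\sigma^2=\tilde b/\tilde\sigma^2$ and $b\,(f-\tilde f)=0$ on $O$, and everywhere by continuity.

Suppose the open set $\{b\ne0\}$ is nonempty. On it $f=\tilde f$, so $b=\tilde b$ and therefore $\sigma=\tilde\sigma$. This set then misses $O$, contradicting density. Thus $b=\tilde b=0$. So $z_c-f$ and $z_c-\tilde f$ are invariant along $v$, and so are $p_c$ and $q_c$.

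**Case 3.** For fixed $p_c$, failure at the parent $j$ is the linear condition $\Delta_j\Delta_cg_c\equiv0$. It defines a proper subspace of the functions of $x_{\mathrm{fa}(c)}$ with conditional mean zero. Indeed, for nonconstant $\phi$ and $\psi$, the function $\phi(x_j)\big(\psi(x_c)-\mathbb E[\psi(X_c)\mid X_{\mathrm{pa}(c)}]\big)$ has mixed difference $\Delta_j\phi\,\Delta_c\psi\not\equiv0$. The exceptional $q_c$ therefore form a null set. ∎
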